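\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\mbox{\,$\bullet$}\par\medskip}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Sv}{\vec{\mathbf{S}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\TV}{\operatorname{TV}}

\title{The Identical-Token Timing Channel with Exponential First Passage: Capacity to Within a Squared Logarithm of the Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender launches identical tokens at average rate $\lambda$, without feedback. Each token is delayed independently, and the receiver sees only the sorted arrival times. For exponential first passage with mean $1/\mu$, Rose and Mian gave a lower bound on the capacity per unit time $C_t$ that stays bounded as the load $\rho=\lambda/\mu$ grows, and an upper bound that grows linearly. We prove that $C_t=\kappa\mu\rho^{1/3}+O(\mu\log^2\rho)$ as $\rho\to\infty$. The constant $\kappa$ is the capacity of a white Gaussian noise channel whose input is nondecreasing with unit average slope. We have no closed form for it, but we show that $0.7226<\kappa<1.0748$. The main step compares the token channel with a Gaussian channel driven by the square root of the mean arrival rate. We also treat every finite-mean first-passage density $g$ that jumps at the origin and thereafter has two continuous derivatives bounded by a multiple of $g$. For these densities $C_t\sim\kappa\,\Gamma(g)\,(g(0)^2\lambda)^{1/3}$, where $\Gamma(g)$ is the value of a deterministic variational problem and equals $1$ for finite mixtures of exponentials.
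\end{abstract}

\section{Introduction}

A transmitter that signals with identical particles, or tokens, spends extra power by releasing more of them. The extra tokens crowd the medium, and the receiver loses track of which arrival belongs to which launch. How much information the extra power buys is therefore a basic question for molecular communication.

Rose and Mian \cite{RM1,RM2} formalized this question. For launch rate $\lambda$, exponential first passage with mean $1/\mu$, and load $\rho=\lambda/\mu$, their main result \cite[Theorems 14 and 15]{RM1} bounds the capacity in nats per unit time by
\begin{equation}\label{eq:RM}
\lambda\Big(\log\frac1\rho+\frac1\rho E[N\log N]\Big)\le C_t\le\lambda\log\Big(\frac1\rho+4\Big),
\end{equation}
where $N$ is Poisson with mean $\rho$. The two sides agree to first order at low load. However, the left side equals $\lambda E\log((1+N)/\rho)$ and never exceeds $\mu$, while the right side exceeds $\mu\rho\log4$. Rose and Mian asked whether capacity flattens at high load, and how other first-passage densities compare with the exponential. We give bounds whose ratio tends to one at high load.
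\begin{itemize}
\item {\em Exponential first passage.} There are absolute constants $\kappa$ and $K$ such that $|C_t/\mu-\kappa\rho^{1/3}|\le K\log^2(2+\rho)$ for all $\rho>0$ (Theorem~\ref{thm:main}).
\item {\em The constant.} $\kappa$ is the capacity of a Gaussian channel with monotone inputs, and it lies between $0.7226$ and $1.0748$ (Theorem~\ref{thm:kappa}).
\item {\em Other densities.} The same $\kappa$ governs the leading term for finite-mean densities that jump at the origin and are smooth afterwards in the sense of (\ref{eq:regular}) (Theorem~\ref{thm:general}).
\end{itemize}

We proceed in three stages. First, we review related work and fix the model. Next, we reduce the problem to one signaling window, replace the tokens in that window by a signal in white noise, and analyze the resulting Gaussian channel. Finally, we assemble the capacity theorems and discuss what they leave open.

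\section{Crowded Token Channels}

\subsection{A queueing perspective}

The token channel is an infinite-server queue with unlabeled departures. Anantharam and Verd\'u \cite{AV} found the capacity of the single exponential server, and Sundaresan and Verd\'u \cite{SV} bounded the capacity of multiserver queues by point-process methods. Eckford and Chae \cite{EC} gave scaling laws for slotted molecular channels, and Farsad {\em et al.} \cite{FMEG} gave bounds for diffusive timing channels.

The closest result we know concerns the grabbag channel, in which colored balls pass through a well-mixed store of $B$ balls. Chen and Sakai \cite{CS} proved that its capacity per ball has order $B^{-2/3}$, with or without feedback, and they trace this order to unpublished work of Berger and Zhang. That model is different from ours. Still, $\rho$ is the mean number of tokens in flight, so it suggests the exponent found here. For two colors the constants in \cite{CS} differ by a factor of about $613$, and the leading constant is left open. Our concern is the leading constant for the token channel and the size of the remainder.

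\subsection{A statistical perspective}

The idea of replacing points of intensity $\Lambda$ by the signal $2\sqrt\Lambda$ in white noise comes from the theory of asymptotic equivalence \cite{Nu,BCLZ}. Those theorems assume i.i.d.\ or Poisson sampling, some smoothness, and an intensity bounded away from zero. Token schedules satisfy none of these assumptions in general. We compare mutual informations directly, in the spirit of channel universality \cite{KXZ}, using the derivative formulas of Guo, Shamai and Verd\'u \cite{GSV1,GSV2}. Theorem~\ref{thm:loss}(b) is a weighted analogue of the interpolation inequalities for functions of bounded variation in \cite{CDDD}, which were applied to estimation in \cite{ALM}.

For Gaussian channels, Aishwarya and Li \cite{AL} showed that contracting the input cannot increase information; Theorem~\ref{thm:compare} adds an error term to this. Intrinsic volumes were used to bound capacity in \cite{JA} and to compute minimax regret in \cite{Mo}. Our upper bound on $\kappa$ reweights the test density of \cite{Mo} in the manner of McKellips' bound (see \cite{TKB}).

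\section{Mathematical Formulation}

The main symbols are collected in TABLE~\ref{tab:glossary}. Logarithms are natural, $h_2$ is binary entropy, $\|\cdot\|$ is the $L^2$ norm, and $\TV$ is the total variation of a function. The letter $K$, and the constants in $O(\cdot)$, may change from line to line and depend at most on $g$.

\begin{table}[h]
\centering
\begin{tabular}{l|l}\hline
$\T$, $\Sv$ & launch times; sorted arrival times\\ \hline
$g$, $\bar G$, $g_0$ & first-passage density; its tail probability; $g(0)$\\ \hline
$Y$ & unlabeled arrivals inside the window $[0,\tau]$\\ \hline
$\Lambda$ & mean arrival rate given the launch times\\ \hline
$\cI(X)$ & information carried by the signal $X$ in unit white noise\\ \hline
$\Phi$, $\Phi_G$ & window capacities of the token and Gaussian channels\\ \hline
$F$, $\kappa$ & capacity of monotone signals in white noise; its rate\\ \hline
\end{tabular}
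\medskip
\caption{Notation}\label{tab:glossary}
\end{table}

As in \cite{RM1}, $M$ tokens are launched at times $T_i\in[0,\tau]$ and arrive at times $S_i=T_i+D_i$. The $D_i$ are i.i.d.\ with density $g$ and independent of $\T$. With $\tau=M/\lambda$, the capacities per unit time and per token are
\[
C_t=\lim_{M\to\infty}\frac1\tau\sup I(\T;\Sv),\qquad C_q=C_t/\lambda .
\]
All our bounds hold for both the upper and the lower limit.

We call $g$ {\em regular} if it vanishes for $t<0$, has finite mean, and is positive and $C^2$ on $[0,\infty)$ with
\begin{equation}\label{eq:regular}
|g'|\le\beta g,\qquad |g''|\le\beta^2g
\end{equation}
for some $\beta$. We assume this throughout. It implies $g\le\beta\bar G\le\beta$. Exponential densities and their finite mixtures are regular.

For a random signal $X$ on an interval, put $\cI(X)=I(X;\xi)$, where $d\xi=X\,dt+dW$ and $W$ is an independent standard Brownian motion. The same notation applies to signals in any Hilbert space. For $n$ tokens launched in a window $[0,\tau]$, let $Y$ be the set of arrival times that fall in the window, and put
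\[
\Lambda(t)=\sum_{i=1}^ng(t-T_i),\qquad \Phi(n,\tau)=\sup I(\T;Y),\qquad \Phi_G(n,\tau)=\sup\cI(2\sqrt\Lambda).
\]
Finitely supported inputs suffice in all such suprema: quantize the output and apply Carath\'eodory's theorem. Tokens launched at time $\tau$ have no effect, so we may use fewer than $n$.

We may also design with fractional tokens. Let $A(t)$ be a nondecreasing cumulative launch count with $A(0-)=0$. Integration by parts gives
\begin{equation}\label{eq:round}
|g*dA-g*d\lfloor A\rfloor|\le g_0+\int_0^\infty|g'|\le2\beta .
\end{equation}

Three standard facts will be used often. Revealing a discrete function of the input, that is, conditioning on it, lowers the information by at most its entropy. The quantity $\cI$ is subadditive over a partition of the time axis, and additive if the pieces are independent. Lastly, the I-MMSE formula \cite{GSV1} states that $\frac{d}{dr}\cI(\sqrt rX)$ is half the minimum mean squared error in estimating $X$; it also holds conditionally on side observations. In particular $\cI(X)\le\frac12E\|X-EX\|^2$, and $\cI(cX)\le c^2\cI(X)$ for $c\ge1$.

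\begin{theorem}{\bf Comparison of Signal Sets:}\label{thm:compare}
Let $X=X_\theta$ and $Z=Z_\theta$ for a finite random variable $\theta$.
\begin{itemize}
\item[(a)] If $\|X_\theta-X_\vartheta\|^2\le\|Z_\theta-Z_\vartheta\|^2+d$ for all $\theta,\vartheta$, then $\cI(X)\le\cI(Z)+d/4$.
\item[(b)] If $\|X_\theta-X_\vartheta\|\le c\|Z_\theta-Z_\vartheta\|+d$ for all $\theta,\vartheta$, with $c\ge1$, then $\cI(X)\le(1+\delta)c^2\cI(Z)+d^2/\delta$ for $0<\delta\le1$.
\end{itemize}
\end{theorem}
\begin{Proof}
Observe $\sqrt rX$ and $\sqrt{1-r}Z$ in independent noises, and draw $\tilde\theta$ independently from the posterior. By I-MMSE, the derivative of the information in $r$ is $\frac14E[\|X_\theta-X_{\tilde\theta}\|^2-\|Z_\theta-Z_{\tilde\theta}\|^2]$. Integrating gives (a). For (b), use $(cu+d)^2\le(1+\delta)c^2u^2+(1+1/\delta)d^2$.
\end{Proof}

\section{Information Theoretic Analysis}

\subsection{Reduction to a Single Window}

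Let $\lambda$ be large, and put $\tau_0=\lceil\lambda^3\rceil$ and $n_0=\lfloor\lambda\tau_0\rfloor$.

For a lower bound, fill $[0,\tau]$ with windows of length $\tau_0$, each followed by a guard interval of length $\lambda^2$. Launch $n_0$ tokens in each window with independent schedules, and launch the surplus at $\tau$. A token lands in a later window with probability at most $E[D]/\lambda^2$. The flags that mark such tokens among the sorted arrivals therefore have entropy at most $Mh_2(E[D]/\lambda^2)\le\tau$. From $\Sv$ and the flags one recovers the outputs of independent uses of the window channel.

For an upper bound, take any input, with the launch times sorted. Cover $[0,\tau]$ by a grid of $N=\tau/\tau_0+O(1)$ blocks of length $\tau_0$. Let $\chi_i$ indicate that token $i$ arrives after its launch block ends, and put $\pi_i=E\chi_i$. Averaging over shifts of the grid shows that some shift has $\sum_i\pi_i\le ME[D]/\tau_0$.

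Let $\mathbf n=(n_k)$ list the launch counts of the blocks. Let $Y_k$ be the arrivals in block $k$ of its own tokens. Let $O_i$ be the time by which token $i$ overshoots its block, with $O_i=0$ if $\chi_i=0$. These data determine $\Sv$. Given $(\T,\chi)$, the $O_i$ are independent of each other and of the $Y_k$. Hence
\[
I(\T;\Sv)\le H(\mathbf n)+E\sum_k\Phi(n_k,\tau_0)+\sum_iI(T_i,\chi_i;O_i).
\]
The first term is at most $N\log(e(1+M/N))$. Given $\chi_i=1$, the overshoot has mean at most $E[D]/\pi_i$. Given also $T_i$, its density is at most $\beta$, since $g\le\beta\bar G$. Therefore
\[
I(T_i,\chi_i;O_i)\le h_2(\pi_i)+\pi_i\log(e\beta E[D]/\pi_i),
\]
and by concavity these terms sum to at most $KM\tau_0^{-1}\log\tau_0$. Applying Jensen's inequality to the middle term gives the following.

\begin{theorem}{\bf One Window Suffices:}\label{thm:window}
For all large $\lambda$, and every continuous concave $\bar\Phi$ on $[0,\infty)$ with $\bar\Phi(n)\ge\Phi(n,\tau_0)$ at the integers,
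\[
\frac{\Phi(\lfloor\lambda\tau_0\rfloor,\tau_0)}{\tau_0+\lambda^2}-1\le C_t\le\frac{\bar\Phi(\lambda\tau_0)}{\tau_0}+1 .
\]
\end{theorem}

\subsection{Counting Loss Versus Gaussian Loss}

Information in counting observations is governed by the loss $\ell(a,b)=a\log(a/b)-a+b$. In our Gaussian observations it is governed by $2(\sqrt a-\sqrt b)^2$. Differentiating in $b$ shows that the difference is
\begin{equation}\label{eq:psi}
\psi(a,b)\equiv\ell(a,b)-2(\sqrt a-\sqrt b)^2=\int_b^a\big(1-\sqrt{a/u}\big)^2du=a\int_0^{\log(a/b)}(1-e^{-y/2})^2dy .
\end{equation}
For finite measures $a,b$ on $[0,\tau]$, define the pseudometric
\[
\sigma(a,b)=\sup_{B}\big|\sqrt{a(B)}-\sqrt{b(B)}\big|,
\]
where $B$ ranges over intervals. We identify a density with its measure. Adding the same measure to $a$ and $b$ does not increase $\sigma$.

\begin{theorem}{\bf Bounds on the Difference of the Losses:}\label{thm:loss}
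\begin{itemize}
\item[(a)] If $A,\tilde A$ are i.i.d.\ with values in a compact subset of $(0,\infty)$, then
\[
\big|E[A\log(A/EA)]-E(\sqrt A-\sqrt{\tilde A})^2\big|\le E|\psi(A,\tilde A)| .
\]
\item[(b)] If $a,b$ are positive integrable functions on $[0,\tau]$ and $\omega=\log(a/b)$ has bounded variation, then
\[
\int_0^\tau|\psi(a,b)|\,dt\le\sigma^2(a,b)\,\big(\sup|\omega|+\TV(\omega)\big).
\]
\item[(c)] If $b\ge2a>0$ are numbers, then $b\le K|\psi(a,b)|$.
\end{itemize}
\end{theorem}
\begin{Proof}
(a) The first expectation is $\min_bE\ell(A,b)$, attained at $b_1=EA$. The second is $\min_b2E(\sqrt A-\sqrt b)^2$, attained at $b_2=(E\sqrt A)^2$. Their difference thus lies between $E\psi(A,b_1)$ and $E\psi(A,b_2)$. By (\ref{eq:psi}), the derivative of $|\psi(a,b)|$ in $b$ is $\operatorname{sgn}(b-a)(1-\sqrt{a/b})^2$. Its derivative in $c=\sqrt b$ is $2\operatorname{sgn}(c-\sqrt a)(c-\sqrt a)^2/c$. Both are increasing, so $|\psi|$ is convex in $b$ and in $\sqrt b$. Jensen's inequality gives $E|\psi(A,b_j)|\le E|\psi(A,\tilde A)|$ for $j=1,2$.

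(b) Put $E_y=\{\omega>y\}$ for $y>0$ and $E_y=\{\omega<y\}$ for $y<0$. By (\ref{eq:psi}),
\[
\int_0^\tau|\psi(a,b)|\,dt=\int_{\mathbb R}(1-e^{-y/2})^2a(E_y)\,dy .
\]
Apply the coarea formula to $\omega$, extended by zero. For almost every $y$, the set $E_y$ is, up to a null set, a union of $N(y)$ intervals, and $\int N(y)\,dy\le\sup|\omega|+\TV(\omega)$. On such an interval $B$ we have $b(B)\le e^{-y}a(B)$ if $y>0$, and $b(B)\ge e^{-y}a(B)$ if $y<0$. In both cases $(1-e^{-y/2})^2a(B)\le\sigma^2(a,b)$. Sum over the intervals and integrate.

(c) In the first integral of (\ref{eq:psi}), keep only $3b/4\le u\le b$.
\end{Proof}

\subsection{Replacing Tokens by a Signal in White Noise}

Fix $n\ge1$, $\tau\ge1$ and a finitely supported $\T\in[0,\tau]^n$. Put
\[
m=n+\tau+8,\qquad L=\log m,\qquad V=\tau+L,\qquad g_i(t)=g(t-T_i),\qquad x=\sqrt\Lambda .
\]
We remove the tokens gradually while turning on a Gaussian observation. Keep each token independently with probability $s$, and let $Y_s$ be the arrivals of the kept tokens in $[0,\tau]$. Let $d\xi_r=2\sqrt r\,x\,dt+dW$, and set $\cO=(Y_s,\xi_r)$ and $J(s,r)=I(\T;\cO)$. We must compare $J(1,0)=I(\T;Y)$ with $J(0,1)=\cI(2\sqrt\Lambda)$.

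\medskip\noindent{\bf Step 1: the two derivatives.}
Let $0<s<1$. Put $w_i=1/(1-s)$ if token $i$ is discarded and $w_i=0$ otherwise, and define
\[
\Pi(t)=E\Big[\sum_iw_ig_i(t)\,\Big|\,\T,Y_s\Big].
\]
With $q_i=\int_0^\tau g_i$, the density of $Y_s$ given $\T$ at a finite set $y$ is
\[
f_s(y)=\sum_\iota\ \prod_{t\in y}sg_{\iota(t)}(t)\prod_{i\notin\iota(y)}(1-sq_i),
\]
where $\iota$ runs over injections of $y$ into $\{1,\dots,n\}$. Given the matching $\iota$, an unmatched token has $E[w_i]=1/(1-sq_i)$. It follows that
\[
f_s(y\cup t)=s\,\Pi(t)f_s(y),\qquad s\,\partial_sf_s(y)=|y|f_s(y)-\int_0^\tau f_s(y\cup t)\,dt .
\]
Let $\imath(y)$ be the information density of $\T$ and $(y,\xi_r)$. Its derivative in $s$ has mean zero. The two identities therefore give $\partial_sJ=E\int\Pi(t)[\imath(Y_s\cup t)-\imath(Y_s)]dt$. Adding the point $t$ multiplies the posterior of $\T$ by $\Pi(t)/E[\Pi(t)|\cO]$, so
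\begin{equation}\label{eq:ds}
\partial_sJ=E\int_0^\tau\Pi\log\frac{\Pi}{E[\Pi|\cO]}\,dt .
\end{equation}
Let $\tilde\T$ be a conditionally independent copy of $\T$ given $\cO$. A tilde marks a quantity computed from $(\tilde\T,\cO)$. The I-MMSE formula reads
\begin{equation}\label{eq:dr}
\partial_rJ=E\|x-\tilde x\|^2 .
\end{equation}
The input is finite, $\Pi\le\beta n/(1-s)$, and $|\partial_sf_s|\le nf_s/(s(1-s))$. Dominated convergence thus justifies the differentiation. It also shows that both derivatives are continuous on $(0,1)^2$ and that $J$ is continuous on $[0,1]^2$. Hence
\begin{equation}\label{eq:path}
J(1,0)-J(0,1)=\int_0^1(\partial_sJ-\partial_rJ)(s,1-s)\,ds .
\end{equation}
Since $E\int\Pi=E\int\Lambda\le n$, we have $0\le\partial_sJ\le n\log^+(\beta n/(1-s))+\tau$ and $0\le\partial_rJ\le2n$. The ranges $s<1/m$ and $s>1-1/m$ therefore contribute $O(L)$ to (\ref{eq:path}). From now on
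\[
1/m\le s\le1-1/m,\qquad r=1-s,\qquad v=\frac1{s(1-s)} .
\]

\medskip\noindent{\bf Step 2: counts in intervals.}
Given $\T$, the count $Y_s(B)$ is a sum of independent Bernoulli variables with mean $s\Lambda(B)$. The Chernoff bound and $\ell(a,b)\ge(\sqrt a-\sqrt b)^2$ give
\[
P\big(|\sqrt{Y_s(B)}-\sqrt{s\Lambda(B)}|>y\,\big|\,\T\big)\le2e^{-y^2}.
\]
Cut $[0,\tau]$ into at most $n$ cells of $s\Lambda$-mass at most one. Every interval lies between two unions of consecutive cells whose masses differ by at most two. A union bound over these at most $n^2$ unions gives $E\sigma^2(Y_s/s,\Lambda)\le KL/s$.

The arrivals $\bar Y$ of the discarded tokens satisfy the same bound with $1-s$ in place of $s$. As measures, $\Pi=E[\bar Y/(1-s)|\T,Y_s]$, and $\sigma^2$ is convex in its first argument. So $E\sigma^2(\Pi,\Lambda)\le KL/(1-s)$. The pairs $(\T,\cO)$ and $(\tilde\T,\cO)$ have the same law, and the triangle inequality gives
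\begin{equation}\label{eq:sigma}
E\sigma^2(\Lambda,\tilde\Lambda)+E\sigma^2(\Pi,\tilde\Pi)\le KLv .
\end{equation}

\medskip\noindent{\bf Step 3: changing the loss.}
Let $\epsilon=1/m$. Each of $\Lambda,\tilde\Lambda,\Pi,\tilde\Pi$ is a nonnegative combination of translates of $g$ and is at most $\beta m^2$. For such a function $a$, the function $\log(a+\epsilon)$ is $O(L)$, jumps only upward, and has slope at least $-\beta$. Its total variation is therefore at most $KV$. Theorem~\ref{thm:loss}(b) and (\ref{eq:sigma}) give
\begin{equation}\label{eq:psibound}
E\int|\psi(\Lambda+\epsilon,\tilde\Lambda+\epsilon)|+E\int|\psi(\Pi+\epsilon,\tilde\Pi+\epsilon)|\le KLVv .
\end{equation}
Put $p=\sqrt\Pi$. Replacing $\Pi$ by $\Pi+\epsilon$ changes the right side of (\ref{eq:ds}) by at most $K\tau\epsilon L\le KL$. It changes $E\|p-\tilde p\|^2$ by at most $2\sqrt\epsilon\,E\int|p-\tilde p|\le2\sqrt{2n\epsilon\tau}\le3\sqrt\tau$. Applying Theorem~\ref{thm:loss}(a) at each $t$, conditionally on $\cO$, we obtain
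\begin{equation}\label{eq:step3}
\big|\partial_sJ-E\|p-\tilde p\|^2\big|\le KLVv .
\end{equation}

\medskip\noindent{\bf Step 4: replacing $\Pi$ by $\Lambda$.}
This step accounts for the fact that each token arrives exactly once, so that the arrivals are not Poisson. Put $z=p-x$. By exchangeability,
\begin{equation}\label{eq:expand}
E\|p-\tilde p\|^2-E\|x-\tilde x\|^2=E\|z-\tilde z\|^2+4E\langle x-\tilde x,z\rangle .
\end{equation}
Let $\eta=(\Pi-\Lambda)/x$ and $u_i=g_i/x$. Where $x=0$ we have $\Pi=0$, and we set $\eta=u_i=0$. Then $\eta=E[\sum_i(w_i-1)u_i|\T,Y_s]$. The $w_i-1$ are independent of each other and of $\T$, and are centered with variance at most $v$. So for every fixed orthogonal projection $P$,
\begin{equation}\label{eq:eta}
E\|P\eta\|^2\le v\,E\sum_i\|Pu_i\|^2 .
\end{equation}
Since $\sum_iu_i^2\le\beta$, we have in particular $E\|\eta\|^2\le\beta\tau v$.

Where $x>0$ we have $z=\eta x/(p+x)$ and $\eta=2z+z^2/x$. Hence
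\[
|z|\le|\eta|,\qquad |z-\eta/2|\le\min\{|\eta|/2,\ \eta^2/(2x)\}.
\]
If $\tilde x\le2x$, this gives $|x-\tilde x||z-\eta/2|\le\eta^2/2$. If $\tilde x>2x$, the same product is at most $\tilde\Lambda+\eta^2$. In that case either $\tilde\Lambda\le1$, or $\tilde\Lambda+\epsilon\ge2(\Lambda+\epsilon)$ and Theorem~\ref{thm:loss}(c) gives $\tilde\Lambda\le K|\psi(\Lambda+\epsilon,\tilde\Lambda+\epsilon)|$. By (\ref{eq:psibound}), the right side of (\ref{eq:expand}) is therefore
\begin{equation}\label{eq:cross}
2E\langle x-\tilde x,\eta\rangle+O(LVv).
\end{equation}

To bound the inner product we show that $\eta$ has little energy at fine scales. The function $u_i^2=g_i^2/\Lambda$ jumps from $0$ to $g_0^2/\Lambda(T_i)$ at $T_i$. Afterwards it jumps only downward and has logarithmic derivative at most $3\beta$. Thus
\[
\TV(u_i^2)\le2g_0^2/\Lambda(T_i)+6\beta\|u_i\|^2 .
\]
If $k\ge1$ tokens are launched at time $t$, then $\log(g_0+\Lambda)$ jumps by at least $kg_0/(2\Lambda(t))$. As in Step 3, these jumps sum to at most $KV$. Hence $\sum_i\TV(u_i^2)\le KV$.

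Let $P_j$ average over $2^j$ equal cells of $[0,\tau]$, and let $P_{-1}=0$. On each cell, $(\sup u_i-\inf u_i)^2\le\sup u_i^2-\inf u_i^2$. Together with (\ref{eq:eta}) this gives
\[
E\|(1-P_j)\eta\|^2\le K\tau Vv\,2^{-j},\qquad j\ge-1 .
\]
On the other hand, $\xi_r$ estimates each orthonormal coordinate of $x$ with mean squared error $1/(4r)$, so $E\|P_j(x-\tilde x)\|^2\le2^jv$. By Cauchy--Schwarz, each projection $P_j-P_{j-1}$ contributes at most $KVv$ to $|E\langle x-\tilde x,\eta\rangle|$. Use this for $0\le j\le j_*=\lceil\log_2m\rceil$. The remaining projection $1-P_{j_*}$ contributes at most $(2n\cdot K\tau Vv/m)^{1/2}\le KVv$. Hence (\ref{eq:cross}) is $O(LVv)$, and we have all the estimates needed for our central comparison.

\begin{theorem}{\bf Gaussian Equivalent of the Token Channel:}\label{thm:equiv}
Let $g$ be regular, $n\ge1$, $\tau\ge1$ and $L=\log(n+\tau+8)$. For every finitely supported $\T\in[0,\tau]^n$,
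\[
\big|I(\T;Y)-\cI(2\sqrt\Lambda)\big|\le K(\tau+L)L^2 .
\]
The same bound holds for $|\Phi(n,\tau)-\Phi_G(n,\tau)|$.
\end{theorem}
\begin{Proof}
By (\ref{eq:dr}), (\ref{eq:step3}) and Step 4, $|\partial_sJ-\partial_rJ|\le KLVv$. Insert this in (\ref{eq:path}) and use $\int_{1/m}^{1-1/m}v\,ds\le2L$.
\end{Proof}

\subsection{The Gaussian Channel With Monotone Inputs}

Let $F(a,\tau)$ be the supremum of $\cI(X)$ over random nondecreasing $X:[0,\tau]\to[0,a]$, and put $\varphi(u)=F(u,u)$. The isometries $X(t)\mapsto\sqrt cX(ct)$ show that $F(a,\tau)=\varphi((a^2\tau)^{1/3})$. Concatenating independent signals shows that $\varphi$ is superadditive. We may therefore define
\begin{equation}\label{eq:kappa}
\kappa=\lim_{u\to\infty}\frac{\varphi(u)}u=\sup_{u>0}\frac{\varphi(u)}u,\qquad\text{so that}\qquad F(a,\tau)\le\kappa a^{2/3}\tau^{1/3}.
\end{equation}

\begin{theorem}{\bf Bounds on $\kappa$:}\label{thm:kappa}
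With $\gamma$ denoting Euler's constant,
\[
0.7226<\frac3e\,(2e^\gamma)^{-1/3}\le\kappa\le\frac32\,e^{-1/3}<1.0748 .
\]
\end{theorem}
\begin{Proof}
{\em Upper bound.} We bound $F(a,1)$. By Theorem~\ref{thm:compare}(a) and approximation, it suffices to treat step functions with $d$ equal steps, uniformly in $d$. In orthonormal coordinates these form the simplex $\mathcal P=(a/\sqrt d)\Delta_d$, where $\Delta_d=\{0\le x_1\le\dots\le x_d\le1\}$.

Let $\hat y$ be the point of $\mathcal P$ nearest to $y$, and let $k(y)$ be the dimension of the smallest face containing $\hat y$. Consider the density
\[
q(y)=Q^{-1}(2\pi)^{-d/2}\exp\big(-\tfrac12|y-\hat y|^2-\tfrac12k(y)\big).
\]
Integrating over each face and its normal cone gives $Q=\sum_k(2\pi e)^{-k/2}\mathsf V_k(\mathcal P)$. Here the intrinsic volume $\mathsf V_k$ is the sum, over $k$-faces, of volume times external angle.

Let $y=x+w$ with $x\in\mathcal P$ and $w$ standard normal, and put $u=\hat y-x$. The projection inequality $\langle w-u,u\rangle\ge0$ gives $|y-\hat y|^2-|w|^2\le-\langle w,u\rangle$. The Lipschitz map $y\mapsto\hat y$ has divergence $k(y)$ almost everywhere, so Gaussian integration by parts gives $E\langle w,u\rangle=Ek(y)$, as in \cite{MW}. The relative entropy of the law of $y$ from $q$ is thus at most $\log Q$ for every $x\in\mathcal P$. Hence the capacity of $\mathcal P$ is at most $\log Q$.

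Gao and Vitale \cite{GV} proved that $\mathsf V_k(\Delta_d)=\frac1{k!}\sum(l_1\cdots l_k)^{-1/2}$, summed over positive integers with $l_1+\dots+l_k\le d$. For $b>0$, bound the indicator of this constraint by $\exp(b-b\sum_jl_j/d)$. Since $\sum_{l\ge1}l^{-1/2}e^{-bl/d}\le\sqrt{\pi d/b}$, we get $\log Q\le b+a/\sqrt{2eb}$. The choice $b=\frac12e^{-1/3}a^{2/3}$ gives $F(a,1)\le\frac32e^{-1/3}a^{2/3}$.

{\em Lower bound.} Let $t_1<\dots<t_n$ be the order statistics of $n$ uniform points in $[0,nc]$, and let $X(t)=c\,\#\{i:t_i\le t\}$. Then $h(t_1,\dots,t_n)=n\log(ec)-O(\log n)$. To bound $h(t_i|\xi)$, use the test density
\[
q_i(t|\xi)\propto\exp\big(-c\,\xi(t)+c^2(i-\tfrac12)t\big),\qquad 0\le t\le nc .
\]
Since $X\ge ci$ after $t_i$ and $X\le c(i-1)$ before it,
\[
h(t_i|\xi)\le-E\log q_i(t_i|\xi)\le E\log\int_0^{nc}e^{-c(W(t)-W(t_i))-c^2|t-t_i|/2}\,dt .
\]
Dufresne's identity \cite{Du} says that $\int_0^\infty e^{W(t)-t/2}dt$ has the law of $2/\mathcal E$, with $\mathcal E$ a unit exponential. Extending the integral to the whole line gives, with independent copies $\mathcal E_1,\mathcal E_2$,
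\[
h(t_i|\xi)\le E\log\frac{2(\mathcal E_1+\mathcal E_2)}{c^2\mathcal E_1\mathcal E_2}=\log\frac2{c^2}+1+\gamma .
\]
Thus $\varphi(nc)\ge n\log(c^3/(2e^\gamma))-O(\log n)$. Take $c=e(2e^\gamma)^{1/3}$.
\end{Proof}

To obtain a small remainder we need the rate of convergence in (\ref{eq:kappa}). We also need good signals that stay near a straight line, because the token cost of a signal is quadratic.

\begin{theorem}{\bf Finite Windows and Nearly Linear Signals:}\label{thm:finite}
\begin{itemize}
\item[(a)] For all $u\ge0$, $\varphi(u)\ge\kappa u-K\log(2+u)$.
\item[(b)] There is an absolute constant $K_1$ with the following property. For every large integer $a$, put $d_a=K_1a^{2/3}\sqrt{\log a}+2$. Then some finitely supported nondecreasing $Z:[0,1]\to[0,a]$ satisfies $\sup_t|Z(t)-at|\le d_a$ and $\cI(Z)\ge\kappa a^{2/3}-K\log a$.
\end{itemize}
\end{theorem}
\begin{Proof}
(a) Let $u\ge2$ and $N$ be integers, and let $X:[0,Nu]\to[0,Nu]$ be nondecreasing. Divide time into cells of width $u^{-2}$. Mark a cell if $\lfloor(t+2X(t))/(3u)\rfloor$ differs at its two ends. At most $N$ cells are marked, and the others form at most $N+1$ runs. Reveal the marked cells, and reveal $\lfloor X\rfloor$ at the ends of all marked cells and runs. These are monotone integer sequences of length $O(N)$ with values at most $Nu^3$, so the cost is at most $KN\log u$.

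A piece on which $X$ rises by $a$ is now confined to a known range of height at most $a+2$. A run of length $l$ has $l+2a<3u$. By the inequality of arithmetic and geometric means, it carries at most $F(a+2,l)\le\varphi(u+2)$. A marked cell carries at most $\kappa((a+2)/u)^{2/3}\le\kappa(1+(a+2)/u)$, and these bounds sum to at most $3\kappa N$. Hence
\[
\varphi(Nu)\le(N+1)\varphi(u+2)+KN\log u .
\]
Letting $N\to\infty$ gives $\kappa u\le\varphi(u+2)+K\log u$. Since $\varphi$ is nondecreasing, (a) follows.

(b) For integers $0\le j,z\le a$ with $|z-j|>d_a-2$, consider the class of signals with $\lfloor Z(j/a)\rfloor=z$. Put $t=j/a$ and $p=z/a$. Splitting time at $t$ and using (\ref{eq:kappa}) bounds the capacity of this class by
\[
\kappa+\kappa a^{2/3}\big[p^{2/3}t^{1/3}+(1-p)^{2/3}(1-t)^{1/3}\big].
\]
By H\"older's inequality the bracket is at most
\[
\big(\sqrt{pt}+\sqrt{(1-p)(1-t)}\big)^{2/3}\le\big(1-(p-t)^2\big)^{1/3}\le1-(p-t)^2/3 .
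\]
Each such class therefore has capacity at most $\kappa+\kappa a^{2/3}-\frac13\kappa K_1^2\log a$. The signals outside all these classes form one further class, on which $|Z(t)-at|\le d_a$. Revealing a class that contains the signal costs $O(\log a)$. By (a), some class has capacity at least $\kappa a^{2/3}-K\log a$, with $K$ independent of $K_1$. For large $K_1$ it must be the last class.
\end{Proof}

\subsection{Gaussian Capacity for Exponential First Passage}

Take $\mu=1$. On $[0,\tau]$ define the causal filter $\cH Z=Z-\frac12e^{-t/2}*Z$. If $X=\cH Z$ and $R(t)=\int_0^tX$, then $Z=X+R/2$, and so
\begin{equation}\label{eq:iso}
\|Z\|^2=\|X\|^2+\tfrac14\|R\|^2+\tfrac12R(\tau)^2 .
\end{equation}

Suppose first that $X=2\sqrt\Lambda$ comes from $n$ tokens. Between launches $X'=-X/2$, so $Z$ is constant there, and at launches $Z$ jumps upward. Also $0\le Z\le2\sqrt n+\sqrt{n\tau}$ by Cauchy--Schwarz. By (\ref{eq:iso}) the linear map $\cH$ is a contraction. Theorem~\ref{thm:compare}(a) gives $\cI(X)\le F(\sqrt n(2+\sqrt\tau),\tau)$.

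For the other direction take $\tau=\tau_0$. Let $a$ be the largest integer with $a^2+2d_a^2+1\le\lambda$. Then $a^2\ge\lambda-K\lambda^{2/3}\log\lambda$, so $a^{2/3}\ge\lambda^{1/3}-K\log\lambda$. For large $\lambda$ we also have $d_a\le a/8$. Take independent copies $Z_k$ of the signal in Theorem~\ref{thm:finite}(b), set $Z(k+t)=ka+Z_k(t)$ for $0\le t<1$, and let $X=\cH Z$.

We first bound the information. Given $Z_0,\dots,Z_{k-1}$, the signal on $[k,k+1]$ is a known function plus $\cH Z_k$. The chain rule gives $\cI(X)\ge\tau_0\,\cI(\cH Z_0)$. On $[0,1]$, (\ref{eq:iso}) shows that $Z_0$ carries the same information as the triple $(\cH Z_0,R/2,R(1)/\sqrt2)$. The noisy observation of the first component is $R+W$. It estimates the other two components with total mean squared error $\frac18+\frac12$, so observing them adds at most $5/16$ nats. Therefore
\[
\cI(X)\ge\tau_0\big(\cI(Z_0)-\tfrac5{16}\big)\ge\tau_0(\kappa\lambda^{1/3}-K\log\lambda).
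\]

Next we count tokens. We have $X=e^{-t/2}*dZ\ge0$, and $e^tX^2$ is nondecreasing. So $A(t)=\frac14X(t)^2+\frac14\int_0^tX^2$ is nondecreasing, and $g*dA=X^2/4$. Moreover
\[
|X(t)-2a(1-e^{-t/2})|\le2d_a,\qquad \int_0^{\tau_0}X\le2a\tau_0 .
\]
Hence $X\le3a$ everywhere, $X\ge a$ for $t\ge2$, and
\[
\|X\|^2\le\|X-2a\|^2+4a^2\tau_0\le8a^2+(4a^2+8d_a^2)\tau_0 .
\]
It follows that $A(\tau_0)\le(a^2+2d_a^2)\tau_0+5a^2\le\lfloor\lambda\tau_0\rfloor$.

Finally, launch tokens according to $\lfloor A\rfloor$. By (\ref{eq:round}), the signal moves by at most $K$ for $t\le2$ and by at most $K/a$ afterwards. Two signals differ pointwise by at most $3a$, so their squared distance drops by at most $K(a+\tau_0)$. By Theorem~\ref{thm:compare}(a), rounding costs at most $K\tau_0$. We record both directions.

\begin{theorem}{\bf Gaussian Window Capacity, Exponential Case:}\label{thm:exp}
For $g(t)=e^{-t}$, all $n$ and $\tau$, and all large $\lambda$,
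\[
\Phi_G(n,\tau)\le\kappa(n\tau)^{1/3}(2+\sqrt\tau)^{2/3},\qquad \Phi_G(\lfloor\lambda\tau_0\rfloor,\tau_0)\ge\tau_0(\kappa\lambda^{1/3}-K\log\lambda).
\]
\end{theorem}

\subsection{Gaussian Capacity for Other Regular Densities}

For general $g$ we must allow for slow modulation of the launch rate. Define
\begin{equation}\label{eq:Gamma}
\Gamma_\tau=\sup\Big\{\frac1\tau\int_0^\tau\frac{\alpha^{2/3}}{(g*\alpha)^{1/3}}\,dt\ :\ \alpha\ge0\text{ supported in }[0,\tau],\ \int\alpha\le\tau\Big\},
\end{equation}
with the integrand taken to be zero where $\alpha=0$.

\begin{theorem}{\bf The Modulation Factor:}\label{thm:Gamma}
For regular $g$, the limit $\Gamma(g)=\lim_{\tau\to\infty}\Gamma_\tau$ exists and $1\le\Gamma(g)\le(\beta/g_0)^{2/3}$. For a finite mixture of exponentials, $\Gamma(g)=1$.
\end{theorem}
\begin{Proof}
The choice $\alpha=1$ gives $\Gamma_\tau\ge1$. For any admissible $\alpha$, the function $\Lambda=g*\alpha$ satisfies $g_0\alpha\le\Lambda'+\beta\Lambda$. Hence
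\[
g_0\int_0^\tau\frac{\alpha}{\sqrt\Lambda}\le2\sqrt{\beta\tau}+\beta\tau,\qquad g_0\int_{\{t\le\tau:\,\Lambda\le\epsilon\}}\frac{\alpha}{\sqrt\Lambda}\le(2+\beta\tau)\sqrt\epsilon .
\]
By H\"older's inequality, $\Gamma_\tau\le K$ for $\tau\ge1$ and $\limsup\Gamma_\tau\le(\beta/g_0)^{2/3}$. Likewise the set $\{\Lambda\le\epsilon\}$ contributes at most $K\epsilon^{1/3}$ to the average in (\ref{eq:Gamma}).

Now repeat a nearly optimal $\alpha$ with period $(1+\epsilon)\tau$. Earlier copies raise $\Lambda$ by at most $\beta\tau\sum_{k\ge0}\bar G((k+\epsilon)\tau)$. This tends to zero as $\tau\to\infty$, because $E[D]<\infty$. Its effect on $\{\Lambda>\epsilon\}$ therefore vanishes, and
\[
(1+\epsilon)\liminf\Gamma_\tau\ge\limsup\Gamma_\tau-K\epsilon^{1/3}.
\]
So the limit exists. For an exponential we may take $\beta=g_0$, which gives $\Gamma=1$. The integrand in (\ref{eq:Gamma}) is convex in $g$, which extends this to finite mixtures.
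\end{Proof}

Let $\tau$ be a positive integer and $1/\delta$ a large integer. Split a fractional schedule into parts on the cells $B_k=[k\delta,(k+1)\delta]$, with cumulative counts $A_k(t)$ and masses $n_k$. On $B_k$ the signal is $X=2\sqrt{b+g*dA_k}$, where the background $b(t)$ comes from earlier cells. Put
\[
b_k=\sum_{j<k}n_j\,g((k-j)\delta),\qquad Z_k=2\sqrt{b_k+g_0A_k},\qquad a_k=2\sqrt{b_k+g_0n_k}-2\sqrt{b_k}.
\]
By (\ref{eq:regular}), $b=(1+O(\delta))b_k$ and $X=(1+O(\delta))Z_k$ on $B_k$. For given masses, $Z_k$ ranges over all nondecreasing functions with values in a known interval of length $a_k$, since unused mass can be placed at the right endpoint.

Take two choices of $A_k$ with the same background, and put $\Delta=Z_k^2-\tilde Z_k^2$ on $B_k$. Integration by parts gives $X^2-\tilde X^2=\Delta+g_0^{-1}g'*\Delta$. Since $Z_k+\tilde Z_k$ is nondecreasing,
\[
|g'*\Delta|(t)\le K\,(Z_k+\tilde Z_k)(t)\int_{B_k}|Z_k-\tilde Z_k| .
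\]
Dividing by $X+\tilde X$ shows that, in $L^2(B_k)$,
\begin{equation}\label{eq:local}
\|X-\tilde X\|=(1+O(\delta))\|Z_k-\tilde Z_k\| .
\end{equation}
If the schedule has a density $\alpha$, then $Z_k'=(1+O(\delta))g_0\alpha/\sqrt{g*\alpha}$. H\"older's inequality gives $\int_{B_k}(Z_k')^{2/3}\le a_k^{2/3}\delta^{1/3}$, with equality for linear $Z_k$. Consequently
\begin{equation}\label{eq:sum}
\max_{n_k\ge0,\ \sum n_k\le n}\ \sum_ka_k^{2/3}\delta^{1/3}=(1+O(\delta))\,\tau\,\Gamma_\tau\,(g_0^2n/\tau)^{1/3}.
\end{equation}

\begin{theorem}{\bf Gaussian Window Capacity, Regular Case:}\label{thm:reg}
For regular $g$, $\tau$ and $\delta$ as above, and all $n$,
\[
\Big|\frac{\Phi_G(n,\tau)}\tau-\kappa\,\Gamma_\tau\,(g_0^2n/\tau)^{1/3}\Big|\le K\delta\,(n/\tau)^{1/3}+K_\delta\,(1+n/\tau)^{3/10},
\]
where $K_\delta$ depends only on $g$ and $\delta$.
\end{theorem}
\begin{Proof}
{\em Lower bound.} Fix maximizing masses in (\ref{eq:sum}). Choose the $Z_k$ independently, each nearly attaining $F(a_k,\delta)$. The chain rule, (\ref{eq:local}) and Theorem~\ref{thm:compare}(b) give information at least $(1-K\delta)\sum_kF(a_k,\delta)$. By Theorem~\ref{thm:finite}(a) and $a_k\le2\sqrt{g_0n_k}$,
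\[
F(a_k,\delta)\ge\kappa a_k^{2/3}\delta^{1/3}-K\log(2+n_k).
\]
By (\ref{eq:round}), rounding moves each signal by at most $K\sqrt\tau$ in norm. By Theorem~\ref{thm:compare}(b), this costs a factor $1+\delta$ and an additive $K\tau/\delta$. Jensen's inequality bounds the sum of the logarithms.

{\em Upper bound.} Reveal the masses, at a cost of at most $K_\delta\tau\log(2+n/\tau)$, and treat each cell separately. On $B_k$, (\ref{eq:regular}) gives $|(\sqrt b)''|\le K\sqrt{b_k}$. Reveal $\lfloor\sqrt b\rfloor$ on a grid of mesh at most $(1+b_k)^{-1/4}$ that includes the endpoints. This costs at most $K(1+b_k)^{1/4}\log(2+b_k)\le K(1+b_k)^{3/10}$, and it determines $\sqrt b$ to within $K$ uniformly.

Replacing $b$ by one fixed background consistent with the revealed data thus moves $X$ by at most $K$ pointwise. By (\ref{eq:local}), Theorem~\ref{thm:compare}(b) and (\ref{eq:kappa}), the cell carries at most
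\[
(1+K\delta)\,\kappa a_k^{2/3}\delta^{1/3}+K(1+b_k)^{3/10}.
\]
Sum over $k$, using (\ref{eq:sum}), $\sum_kb_k\le Kn/\delta$ and Jensen's inequality.
\end{Proof}

\section{Results}

\begin{theorem}{\bf Capacity for Exponential First Passage:}\label{thm:main}
Let first passage be exponential with mean $1/\mu$, and let $\kappa$ be defined by (\ref{eq:kappa}). There is an absolute constant $K$ such that, for every load $\rho=\lambda/\mu>0$,
\[
\big|C_t-\kappa\mu\rho^{1/3}\big|\le K\mu\log^2(2+\rho).
\]
In particular $C_q=\kappa\rho^{-2/3}+O(\rho^{-1}\log^2\rho)$ as $\rho\to\infty$.
\end{theorem}
\begin{Proof}
Rescale time so that $\mu=1$. For bounded $\lambda$ the claim follows from the upper bound in (\ref{eq:RM}). For large $\lambda$, Theorems~\ref{thm:equiv} and~\ref{thm:exp} give $\Phi(\lfloor\lambda\tau_0\rfloor,\tau_0)\ge\tau_0(\kappa\lambda^{1/3}-K\log^2\lambda)$. They also give the majorant
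\[
\bar\Phi(n)=\kappa(n\tau_0)^{1/3}(2+\sqrt{\tau_0})^{2/3}+K(\tau_0+L)L^2,\qquad L=\log(n+\tau_0+8),
\]
which is concave in $n$ because $L\ge2$. At $n=\lambda\tau_0$ we have $L=O(\log\lambda)$ and $\bar\Phi(n)/\tau_0=\kappa\lambda^{1/3}+O(\log^2\lambda)$. Now apply Theorem~\ref{thm:window}.
\end{Proof}

\begin{theorem}{\bf Capacity for Regular First Passage:}\label{thm:general}
For every regular density $g$,
\[
\lim_{\lambda\to\infty}\frac{C_t}{\lambda^{1/3}}=\kappa\,\Gamma(g)\,g(0)^{2/3}.
\]
For a finite mixture $g(t)=\sum_jp_j\mu_je^{-\mu_jt}$, the limit is $\kappa(\sum_jp_j\mu_j)^{2/3}$.
\end{theorem}
\begin{Proof}
The upper bound on $\Phi(n,\tau_0)$ from Theorems~\ref{thm:equiv} and~\ref{thm:reg} is concave in $n$. Theorem~\ref{thm:window} therefore gives, for large $\lambda$,
\[
\big|C_t-\kappa\,\Gamma_{\tau_0}(g_0^2\lambda)^{1/3}\big|\le K\delta\lambda^{1/3}+K_\delta\lambda^{3/10}.
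\]
Divide by $\lambda^{1/3}$, let $\lambda\to\infty$ and then $\delta\to0$, and use Theorem~\ref{thm:Gamma}.
\end{Proof}

\section{Discussion \& Conclusion}

\subsection{Engineering Implications}

\noindent{\bf Rate Versus Power:} For exponential first passage, the gap in (\ref{eq:RM}) has order $\mu\rho$, and Theorem~\ref{thm:main} reduces it to order $\mu\log^2\rho$ around $\kappa\mu\rho^{1/3}$. At a fixed energy per token, doubling the rate asymptotically requires eight times the power. Dividing the same load equally among a fixed number $k$ of distinguishable species multiplies the leading term by $k^{2/3}$.

\medskip\noindent{\bf Timing and Concentration:} Rose and Mian asked for a quantitative link between precise timing and concentration models. Theorems~\ref{thm:window} and~\ref{thm:equiv} give one for regular densities. On windows of length $\lceil\lambda^3\rceil$, which suffice for capacity, exact arrival times and a white-noise reading of $2\sqrt\Lambda$ have capacities within $O(\log^2\lambda)$ nats per unit time.

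\medskip\noindent{\bf What Remains Open:} We have not found a closed form for $\kappa$, although Theorem~\ref{thm:finite}(a) shows that $\varphi(u)/u$ approximates it to within $O(u^{-1}\log u)$. We have not evaluated $K$, so (\ref{eq:RM}) is still the bound to use numerically at small loads. We do not know whether the remainder in Theorem~\ref{thm:main} is in fact bounded. Feedback is not covered, nor are densities that vanish at the origin, such as the inverse Gaussian.

\subsection{Biological Implications}

Suppose that each token independently takes one of finitely many routes, each with an exponential passage time. By Theorem~\ref{thm:general}, the leading term of capacity depends on the medium only through the average capture rate $\sum_jp_j\mu_j$. By Jensen's inequality this is at least $1/E[D]$, with equality only for a single exponential. In this idealized setting, a rarely used fast route can dominate the high-load capacity while barely changing the mean passage time.

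\end{document}
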